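# A Sharp Correlation Threshold for Safe Multi-Task Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization must never evaluate the real system at an unsafe input, and it therefore tends to stay near its starting point. Simulators can be evaluated anywhere, and experiments suggest that they let the optimizer move between disconnected safe regions. We determine how accurate they have to be. In the standard multi-task Gaussian process model with positive correlations, let $\rho^2$ be the fraction of the system's variance that the simulators explain. Let the safety threshold be fixed while the optimum becomes large. If $\rho^2>1/2$, one algorithm safely finds the global optimum for every kernel. If $\rho^2<1/2$, it safely attains the fraction $2\rho\sqrt{1-\rho^2}$ of the optimal value. It needs neither the kernel, nor the correlation matrix, nor an initial safe set. For Matérn kernels on $[0,L]^d$ with a fragmented safe set, we prove that no safe algorithm does better, even with known hyperparameters and unlimited exact evaluations. We also find the optimal value for every polynomial budget. Above the threshold, the global optimum costs $L^{d(1-\rho^2)+o(1)}$ evaluations of the system. The usual uniform error bounds are provably suboptimal: they miss the global optimum for $\rho^2<0.618$ and attain a vanishing fraction of it for $\rho^2<1/2$.

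## 1. Introduction

Bayesian optimization (BO) tunes an expensive system by means of a Gaussian process (GP) model of its cost. When cheap simulators exist, a multi-task GP (Bonilla et al., 2007; Swersky et al., 2013) transfers their evaluations to the real system through a correlation matrix. When some inputs damage the system, safe BO (Sui et al., 2015) evaluates only inputs that are certified by a uniform error bound (Srinivas et al., 2010; Lederer et al., 2019). Lübsen et al. (2024) combined the two settings. Building on Capone et al. (2022), they made the error bound robust to an unknown correlation matrix, and they observed that the safe set and the speed of optimization grow with the fidelity of the simulators. Lübsen and Eichler (2025) developed these bounds further and illustrated that a high correlation can certify the global optimum directly.

This observation concerns a basic limitation of safe BO, whose guarantees cover only a region reachable from an initial safe input. Li et al. (2025) proved that single-task GP safe sets remain local, and showed in experiments that a correlated source task reveals disconnected safe regions. Baumann et al. (2021) reach such regions by another mechanism, which requires interrupting an experiment before it fails. To our knowledge, no earlier result says which correlation makes the global optimum safely reachable, what is lost below it, or how many real experiments are needed.

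**Contribution.** We answer these three questions in the model of Lübsen et al. (2024).

- Theorem 3 gives a non-asymptotic error bound that holds for every kernel and does not use the kernel. It learns the correlation matrix from one measurement of the system per simulator.
- Corollary 4 and Theorem 5 quantify what the resulting algorithm attains. Theorem 9 is a matching converse against all adaptive algorithms for Matérn kernels. Together they give the threshold $\rho^2=1/2$ and the exact trade-off between correlation, safety threshold and budget.
- Proposition 10 shows that the usual uniform error bounds cannot attain this trade-off.

Several tools are borrowed. Lemma 2 is a form of the inequality of Chevet (1978) and Gordon (1985). Rotating two independent copies of a field, to control one on the extreme points of the other, is an idea of Ding et al. (2015, Lemma 2.3); see also Chatterjee (2014). The truncation and multiscale arguments in Appendices B and C adapt standard methods of Gaussian percolation, as in Muirhead and Vanneuville (2020).

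## 2. Fundamentals

We minimize a main task $f_1$ over a compact domain $\mathcal X$. An input $x$ is *safe* if $f_1(x)\le T$. The supplementary tasks $\boldsymbol g=(f_2,\dots,f_u)$, $u\ge2$, are simulators and may be evaluated at unsafe inputs.

### 2.1 Gaussian Processes

We use two classical facts about centered GPs with continuous paths on compact sets (Adler and Taylor, 2007, Chapter 2).

- *Concentration.* If $Y$ has variance at most $\sigma^2$, then $\max Y$ exceeds its mean by $c>0$ with probability at most $e^{-c^2/(2\sigma^2)}$. The same holds for falling short by $c$.
- *Comparison (Sudakov–Fernique).* If $\mathbb E(Y_x-Y_{x'})^2\le\mathbb E(Y'_x-Y'_{x'})^2$ for all $x,x'$, then $\mathbb E\max Y\le\mathbb E\max Y'$.

The usual posterior formulas remain valid when each input is chosen from earlier observations and independent randomness. Minimizers are selected by a fixed measurable rule.

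### 2.2 Multi-Task Gaussian Processes

Let $\boldsymbol f=(f_1,\boldsymbol g)$ have covariance $\Sigma\,k(x,x')$, where $k(x,x)=1$ and

$$\Sigma=\begin{bmatrix}1&\boldsymbol s^T\\ \boldsymbol s&\Sigma_g\end{bmatrix}$$

is positive definite with unit diagonal and $\boldsymbol s\neq0$. The fidelity of the simulators is their multiple correlation with the main task,

$$\rho=(\boldsymbol s^T\Sigma_g^{-1}\boldsymbol s)^{1/2}=\cos\theta,\qquad \tau=\sqrt{1-\rho^2}=\sin\theta,\qquad\theta\in(0,\pi/2).$$

We have $\rho\ge\max_{j\ge2}|\Sigma_{1j}|$, with equality for one simulator. With $G=\boldsymbol s^T\Sigma_g^{-1}\boldsymbol g/\rho$,

$$f_1=\rho\,G+\tau H ,$$

where $G$ and $H$ are GPs with kernel $k$ and $H$ is independent of $\boldsymbol g$. Write $\|\boldsymbol y\|_A^2=\boldsymbol y^TA^{-1}\boldsymbol y$. Block inversion and Cauchy–Schwarz give, for $y\in\mathbb R$,

$$\|(y,\boldsymbol g(x))\|_\Sigma^2=\|\boldsymbol g(x)\|_{\Sigma_g}^2+\frac{(y-\rho G(x))^2}{\tau^2},\qquad |G(x)|\le\|\boldsymbol g(x)\|_{\Sigma_g}.\tag{1}$$

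The scale of the problem is $M=-\mathbb E\min f_1$. It is large when the domain contains many weakly correlated regions.

## 3. Elliptic Error Bounds for Unknown Kernel and Source Correlation

Both $k$ and $\Sigma$ are fixed and unknown, and no hyperprior is used.

**Assumption 1.** The function $\boldsymbol f$ is a centered GP with continuous paths and the covariance of Section 2.2. Measuring task $j$ at $x$ returns $\hat f_j(x)=f_j(x)+e_j(x)$, where the errors are continuous, independent of $\boldsymbol f$, and bounded by one. The simulators have been measured on all of $\mathcal X$.

On a finite domain with Gaussian noise, the bound on the errors is obtained with high probability by averaging $O(\ln(u|\mathcal X|))$ repeated evaluations.

The number $1/2$ comes from a reflection. The process $\tilde f=\rho G-\tau H$ has the same law as $f_1$, so $\tilde f\ge-M-O(1)$ everywhere with high probability. Hence

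$$f_1=2\rho G-\tilde f\le 2\rho G+M+O(1).$$

At the minimizer of $f_1$ we have $G=-\rho M+O(1)$, and the right side equals $-(2\rho^2-1)M+O(1)$. The simulators alone thus certify the optimum once $\rho^2>1/2$ and $M$ is large. The following lemma contains all bounds of this kind at once.

**Lemma 2.** For $c>0$, we have $\mathbb P\big(\max_x\|\boldsymbol f(x)\|_\Sigma>M+\sqrt u+c\big)\le e^{-c^2/2}$.

*Proof.* See Appendix A. ∎

The joint range of the tasks therefore lies in an ellipsoid, and an extreme simulator value leaves little room for the residual $H$. It remains to estimate the ellipsoid. Correlations are hard to infer from a few generic inputs (Hvarfner et al., 2026), but at a simulator's optimum the signal has size $M$.

Fix $\delta\in(0,1)$ and put $c=\sqrt{2\ln(3u^2/\delta)}>2$. For $j\ge2$, let $p_j$ minimize $\hat f_j$, and measure the main task at $p_j$. Define

$$\hat M=-\hat f_2(p_2),\qquad \hat\Sigma_{ii}=1,\qquad\hat\Sigma_{ij}=\hat\Sigma_{ji}=-\hat f_i(p_j)/\hat M\quad(i<j).$$

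With $\gamma=5uc/\hat M$, $\bar\Sigma=\hat\Sigma+\gamma I$ and $\bar M=\hat M+2uc$, set

$$\mathcal E=\{\boldsymbol y:\|\boldsymbol y\|_{\bar\Sigma}\le\bar M\},\qquad U(x)=\max\{y:(y,\boldsymbol z)\in\mathcal E,\ \|\boldsymbol z-\hat{\boldsymbol g}(x)\|_\infty\le1\}.\tag{2}$$

Put $U(x)=\infty$ if this is undefined.

**Theorem 3.** Let Assumption 1 hold. Suppose $M\ge4uc$ and $T\ge3c-M\min_{j\ge2}\Sigma_{1j}$. Let $\kappa$ be the smallest eigenvalue of $\Sigma$, put $\Delta=16uc/\kappa$, and fix $\alpha\in(0,\theta]$. With probability at least $1-\delta$, the following hold.

1. The inputs $p_j$ are safe, $f_1\le U$ on $\mathcal X$, and $\mathcal E\supseteq\{\boldsymbol y:\|\boldsymbol y\|_\Sigma\le M\}$.
2. There is an input $x_\alpha$ with
$$U(x_\alpha)\le-M\cos(\theta+\alpha)+\Delta\frac{\sin\theta}{\sin\alpha},\qquad f_1(x_\alpha)\le-M\cos(\theta-\alpha)+2c .$$

For $\alpha=\theta$, the input $x_\theta$ is a global minimizer of $f_1$. It is certified as safe whenever $T\ge-(2\rho^2-1)M+\Delta$.

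*Proof.* The processes

$$Z=G\cos\alpha+H\sin\alpha,\qquad Z^\perp=-G\sin\alpha+H\cos\alpha$$

are independent with kernel $k$. Let $x_\alpha$ minimize $Z$, and note that $Z=f_1$ if $\alpha=\theta$. Consider the events

- $\max_x\|\boldsymbol f(x)\|_\Sigma\le M+\sqrt u+c$;
- $|\min f_j+M|\le c$ for $j\ge2$;
- $|f_i(p_j)-\Sigma_{ij}f_j(p_j)|\le c$ for $i<j$;
- $Z(x_\alpha)\le-M+c$ and $|Z^\perp(x_\alpha)|\le c$.

The process $f_i-\Sigma_{ij}f_j$ has variance at most one and is independent of $(f_j,e_j)$, hence of $p_j$. Similarly, $Z^\perp$ is independent of $x_\alpha$. By Lemma 2 and concentration, one of the events fails with probability at most $(u^2+u+2)e^{-c^2/2}\le\delta$. Assume that all hold.

We have $|\hat M-M|\le c+1$ and $|f_j(p_j)+M|\le c+2\le 2c$. Thus $|f_i(p_j)+\Sigma_{ij}M|\le3c$ for $i<j$, and the case $i=1$ shows that $p_j$ is safe. It follows that $|\hat f_i(p_j)+\Sigma_{ij}\hat M|\le5c$. Hence $\|\hat\Sigma-\Sigma\|_2\le\gamma$ and

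$$\Sigma\preceq\bar\Sigma\preceq(1+2\gamma/\kappa)\Sigma,\qquad M+\sqrt u+c\le\bar M\le2\hat M .$$

So $\mathcal E$ contains the $\Sigma$-ball of radius $M+\sqrt u+c$, and with it every $\boldsymbol f(x)$. This proves the first claim.

Every $\boldsymbol y\in\mathcal E$ satisfies $\|\boldsymbol y\|_\Sigma\le\bar M(1+\gamma/\kappa)\le\bar M+10uc/\kappa$. The vector $(U(x),\boldsymbol g(x))$ is within Euclidean distance $2\sqrt u$ of $\mathcal E$, so its $\Sigma$-norm is at most $M_+=M+14uc/\kappa$. Put $h=(U-\rho G)/\tau$. By (1), $G^2+h^2\le M_+^2$, and therefore $h\sin\alpha-G\cos\alpha\le M_+$. Substituting into $U=G\cos\theta+h\sin\theta$ gives

$$U\sin\alpha\le G\sin(\theta+\alpha)+M_+\sin\theta .$$

At $x_\alpha$ we have $G=Z\cos\alpha-Z^\perp\sin\alpha\le-M\cos\alpha+2c$. The bound on $U(x_\alpha)$ now follows from

$$\sin\theta-\sin(\theta+\alpha)\cos\alpha=-\sin\alpha\cos(\theta+\alpha),\qquad0\le\sin(\theta+\alpha)\le2\sin\theta .$$

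The bound on $f_1(x_\alpha)$ follows from $f_1=Z\cos(\theta-\alpha)+Z^\perp\sin(\theta-\alpha)$. Finally, $\cos2\theta=2\rho^2-1$. ∎

The condition on $T$ ensures that each simulator's own optimum is safe. For fixed $T$ and large $M$, it only requires positive correlations with the main task, which Lübsen et al. (2024) also assume.

## 4. Safe Multi-Task Bayesian Optimization

The safe set is $\mathcal S=\{x:U(x)\le T\}$. Any optimizer may be run inside it. On a finite domain we simply try the safest inputs first.

> **Algorithm 1.** *Input:* threshold $T$, failure probability $\delta$.
>
> 1. Measure the simulators on $\mathcal X$ and find their minimizers $p_2,\dots,p_u$.
> 2. Measure the main task at $p_2,\dots,p_u$ and compute $U$ from (2).
> 3. Measure the main task on $\mathcal S$, in order of increasing $U$, until $\mathcal S$ or the budget is exhausted.
> 4. Return the input with the smallest measurement.

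We allow thresholds $T\approx-tM$ with $0\le t<\rho$. A fixed threshold corresponds to $t=0$, while $t>0$ describes very rare safe inputs. For a budget exponent $b\in(0,1]$, define

$$V(\rho,t,b)=\cos(\theta-\alpha_*),\qquad\alpha_*=\min\{\theta,\ \arccos t-\theta,\ \arcsin\sqrt b\}.\tag{3}$$

The three terms express, in order, that the optimum has been reached, that safety binds, and that the budget binds. In particular,

$$V(\rho,0,1)=\begin{cases}2\rho\sqrt{1-\rho^2},&\rho^2\le1/2,\\ 1,&\rho^2\ge1/2.\end{cases}$$

**Corollary 4.** Fix $\Sigma$, $\delta$, $0\le t<\min_{j\ge2}\Sigma_{1j}$ and $v<V(\rho,t,1)$. Take any sequence of domains and kernels satisfying Assumption 1 with $M\to\infty$ and $T/M\to-t$. Eventually, with probability at least $1-\delta$, all $p_j$ and all points of $\mathcal S$ are safe and $\min_{\mathcal S}f_1\le-vM$. If $\rho^2>(1+t)/2$, then $\mathcal S$ also contains a global minimizer.

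*Proof.* Apply Theorem 3 with $0<\alpha<\alpha_*$ and $\cos(\theta-\alpha)>v$, noting that $\cos(\theta+\alpha)>t$. For the last claim take $\alpha=\theta$. ∎

To count evaluations, we specialize for the rest of the paper to $\mathcal X=[0,L]^d$ and the Matérn kernel of any smoothness $\nu>0$. Its spectral density is $S(\omega)\propto(1+|\omega|^2)^{-\nu-d/2}$. We fix $d,\nu,\Sigma$, let $L\to\infty$, and write

$$m=\sqrt{2d\ln L},\qquad T=T_L,\qquad T_L/m\to-t .$$

"With high probability" (w.h.p.) means with probability tending to one.

Suppose a centered GP $Y$ has variance at most $\sigma^2$, and its index set is covered by $N$ pieces on which $\mathbb E\sup Y$ is bounded by a constant. For fixed $\lambda,\sigma>0$, concentration gives

$$\mathbb P(\sup|Y|\ge\lambda m)\le N\,L^{-d\lambda^2/\sigma^2+o(1)} .\tag{4}$$

By comparison, subsets of unit cubes are admissible pieces for stationary fields with spectral density at most $S$. Subsets of products of unit cubes are admissible for fixed linear combinations of such fields.

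Let $\mathcal X_L$ be the grid in $\mathcal X$ of mesh $1/\lceil e^{\sqrt{\ln L}}\rceil$, which has $L^{d+o(1)}$ points. On both $\mathcal X$ and $\mathcal X_L$ we have $M=(1+o(1))m$. The upper bound follows from (4) and concentration. For the lower bound, compare with independent variables on a sublattice of large fixed spacing, on which all correlations are small.

**Theorem 5.** Let $0\le t<\min_{j\ge2}\Sigma_{1j}$, $b\in(0,1]$ and $v<V(\rho,t,b)$. Let evaluations carry independent Gaussian noise of fixed variance. Run Algorithm 1 on $\mathcal X_L$ with $\delta=1/\ln L$ and a budget of $L^{db}$ main-task evaluations, averaging $\lceil\ln^2L\rceil$ evaluations per measurement. W.h.p. it is safe and returns $\hat x$ with $f_1(\hat x)\le-vm$. If $\rho^2>(1+t)/2$ and $b>1-\rho^2$, then w.h.p. $f_1(\hat x)\le\min_{\mathcal X}f_1+o(1)$.

*Proof.* W.h.p. all averaged errors are at most $(\ln L)^{-1/4}$. This event is independent of $\boldsymbol f$, so we may condition on it. Since $c=o(m)$, Theorem 3 applies for large $L$ and gives safety.

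Choose $0<\alpha<\alpha'<\alpha_*$ with $\cos(\theta-\alpha)>v$. For the last claim choose instead $\alpha=\theta<\alpha'<\min\{\arccos t-\theta,\arcsin\sqrt b\}$. In both cases,

$$U(x_\alpha)\le-M\cos(\theta+\alpha')\le T$$

for large $L$. Suppose that $\|\boldsymbol g(x)\|_{\Sigma_g}<M\cos\alpha'$, and put $y=\rho G(x)+\tau M\sin\alpha'$. By (1), $(y,\boldsymbol g(x))\in\mathcal E$, and so

$$U(x)\ge y>-M\cos(\theta+\alpha').$$

Hence every input tried in step 3 before $x_\alpha$ has $\|\boldsymbol g(x)\|_{\Sigma_g}\ge M\cos\alpha'$. The square of this norm is $\chi^2_{u-1}$-distributed, so the expected number of such grid points is $L^{d\sin^2\alpha'+o(1)}$. Since $\sin^2\alpha'<b$, the algorithm measures $x_\alpha$ w.h.p. Its output is worse than $x_\alpha$ by at most $o(1)$.

It remains to compare the grid with $\mathcal X$. We have $\mathbb E(f_1(x)-f_1(x'))^2\le C|x-x'|^{2a}$ with $a=\min\{\nu,1/2\}$. By Dudley's entropy bound and concentration, $f_1$ oscillates by $O(m\,e^{-a\sqrt{\ln L}})=o(1)$ on all grid cells w.h.p. ∎

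## 5. Optimality Results

We now give the algorithm every advantage. It knows $k$, $\Sigma$ and the entire function $\boldsymbol g$. It chooses $x_i\in\mathcal X$ measurably from $\boldsymbol g$, an independent random seed and the exact values $f_1(x_1),\dots,f_1(x_{i-1})$. Noisy observations are a special case, and a final recommendation counts as an evaluation. The algorithm *safely reaches level $v$* if, for some $n$, the inputs $x_1,\dots,x_{n-1}$ are safe and $f_1(x_n)\le-vm$.

The converse concerns fragmented safe sets. Extend $f_1$ to $\mathbb R^d$. Let $\pi(r,T)$ be the probability that a connected subset of $\{f_1\le T\}$ meets both $\{|x|\le r\}$ and $\{|x|\ge2r\}$. Define the percolation threshold

$$T_c=\sup\{T:\liminf_{r\to\infty}\pi(r,T)=0\}.$$

In every dimension $T_c>-\infty$, as shown in Appendix C. For $d=1$, ergodicity gives $T_c=\infty$. For $d=2$ and $\nu>4$, Theorem 1.11 of Muirhead and Vanneuville (2020) gives $T_c=0$: their crossing probabilities decay exponentially below level zero and stay bounded away from zero at that level. In this case $T<T_c$ means that less than half of the domain is safe.

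An algorithm might land at a well-certified input and then explore outward, crossing thin unsafe barriers by extrapolation. The next lemmas show that this gains nothing to leading order. A *$w$-chain* is a finite sequence of points with consecutive distances at most $w$.

**Lemma 6.** There are $C,c_1>0$ such that, for every $R\ge1$, a Matérn field is in law the sum of two independent stationary centered GPs $Y'$ and $Y''$ with the following properties. The covariance of $Y'$ vanishes at distances at least $R$, and the spectral density of $Y''$ is at most $Ce^{-c_1R}S$.

*Proof.* See Appendix B. ∎

**Lemma 7.** Fix $T_0<T_c$, $R\ge1$ and $\epsilon>0$. For any algorithm, the following holds w.h.p. for all $n$ simultaneously. If $f_1(x_i)\le T_0$ for all $i\le n$, then any two points joined by an $R$-chain in $\{x_1,\dots,x_n\}$ are at distance at most $L^\epsilon$.

*Proof.* See Appendix C. ∎

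**Lemma 8.** Fix $0<\alpha<\theta$ and $v>\cos(\theta-\alpha)$. For sufficiently small $\epsilon>0$, w.h.p. there are no $x,x'\in\mathcal X$ with $|x-x'|\le L^\epsilon$, $f_1(x)\le-vm$ and $G(x')\le-m\cos\alpha$.

*Proof.* See Appendix D. ∎

**Theorem 9.** Let $0\le t<\rho$, $\limsup T_L<T_c$, $b\in(0,1]$ and $v>V(\rho,t,b)$. For any algorithms with at most $L^{db}$ main-task evaluations, the probability of safely reaching level $v$ tends to zero. For $b=1$, this holds with no restriction on the number of evaluations.

*Proof.* If $V=1$, the claim follows from (4). Otherwise choose $\alpha\in(\alpha_*,\theta)$ with $\cos(\theta-\alpha)<v$. By (3),

$$\sin^2\alpha>b\qquad\text{or}\qquad\cos(\theta+\alpha)<t .\tag{5}$$

Fix $T_0$ with $\limsup T_L<T_0<T_c$, and a small $\epsilon>0$. By Lemma 6, for some fixed $R$ we can write $H=H'+H''$, where $H'$ has range $R$ and $H''$ has spectral density at most $\epsilon^2S$. The variance of $H'$ lies in $[1-\epsilon^2,1]$. By (4), the event $\Omega=\{\max_{\mathcal X}|H''|\le2\epsilon m\}$ holds w.h.p.

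Let $\mathcal G_i$ be generated by $\boldsymbol g$, $H''$, the seed and $H'(x_1),\dots,H'(x_i)$. Put

$$F_i=\{x\in\mathcal X:|x-x_j|>R\text{ for all }j<i\}.$$

Both $x_i$ and $F_i$ are $\mathcal G_{i-1}$-measurable. By the posterior formulas, $H'$ restricted to $F_i$ still has its prior law given $\mathcal G_{i-1}$.

Call evaluation $i$ a *trial* if $\Omega$ holds, all earlier evaluations were safe, $x_i\in F_i$, and $G(x_i)>-m\cos\alpha$. This event is $\mathcal G_{i-1}$-measurable. Let $N$ be the number of trials. A trial *wins* if $H'(x)\le-(\sin\alpha-2\epsilon)m$ for some $x\in F_i$ with $|x-x_i|\le L^\epsilon$. By (4),

$$\mathbb P(\text{some trial wins})\le\mathbb E[N]\;L^{d\epsilon-d(\sin\alpha-2\epsilon)^2+o(1)} .\tag{6}$$

*Reaching level $v$ requires a win.* Assume $\Omega$ and the events of Lemmas 7 and 8, and suppose that level $v$ is safely reached at $x_n$. Among the points joined to $x_n$ by $R$-chains in $\{x_1,\dots,x_n\}$, including $x_n$ itself, let $x_i$ be the earliest. Then both $x_i$ and $x_n$ lie in $F_i$. Lemma 7 gives $|x_i-x_n|\le L^\epsilon$. By Lemma 8, both $G(x_i)$ and $G(x_n)$ exceed $-m\cos\alpha$. Thus $i$ is a trial, and it wins because

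$$\tau H'(x_n)\le-m\cos(\theta-\alpha)+m\cos\theta\cos\alpha+2\tau\epsilon m=-\tau(\sin\alpha-2\epsilon)m .$$

*There are too few trials.* In the first case of (5) we use $N\le L^{db}$, and (6) tends to zero for small $\epsilon$. In the second case,

$$\zeta:=\max\{0,(\rho\cos\alpha-t)/\tau\}<\sin\alpha .$$

If $H'(x_i)\ge(\zeta+3\epsilon)m$ at a trial, then $f_1(x_i)\ge-tm+\tau\epsilon m>T_L$ for large $L$. Given $\mathcal G_{i-1}$, a trial is therefore unsafe with probability at least $L^{-d(\zeta+3\epsilon)^2/(1-\epsilon^2)-o(1)}$. By definition, at most one trial is unsafe. Summing over $i$ gives

$$\mathbb E[N]\le L^{d(\zeta+3\epsilon)^2/(1-\epsilon^2)+o(1)} .$$

Again (6) tends to zero for small $\epsilon$. The first case cannot occur for $b=1$, so no budget is needed there. ∎

For a fixed $T<T_c$, Theorems 5 and 9 show that safe global optimization is possible when $\rho^2>1/2$ and impossible when $\rho^2<1/2$. In the first case, the optimal budget exponent is exactly $1-\rho^2$. An initial safe input does not change this, since it amounts to conditioning on an event of fixed positive probability. Theorem 9 also shows that no guarantee valid for all kernels can improve on Corollary 4.

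We finally consider the usual safe sets. Before any main-task data, a uniform bound $|f_1-\rho G|\le\beta^{1/2}\tau$ requires $\beta^{1/2}\ge\max|H|$, so $\beta\ge(1-o(1))m^2$. The standard scaling factors are at least this large at every step.

**Proposition 10.** Fix $T<T_c$ and $\rho^2<(\sqrt5-1)/2$. Suppose $x_1$ is deterministic and every later input satisfies $\mu_i+\beta_i^{1/2}\sigma_i\le T$, where $\inf_i\beta_i\ge(1-o(1))m^2$. Here $\mu_i$ and $\sigma_i$ are the true posterior mean and standard deviation of $f_1(x_i)$, given $\boldsymbol g$ and the earlier exact or noisy observations. Then the probability of safely reaching any level $v>V_{\mathrm u}$ tends to zero, where

$$V_{\mathrm u}=\begin{cases}0,&\rho^2<1/2,\\ \tau+\tau\sqrt{1-\tau^2/\rho^2}<1,&\rho^2\ge1/2.\end{cases}$$

*Proof.* Use the notation of the previous proof. Let $\mathcal H_i\subseteq\mathcal G_i$ be the algorithm's information, with the noise counted as part of the seed in $\mathcal G_i$. Put $W=\max_{\mathcal X}|H''|$. Concentration gives $\mathbb E(W-2\epsilon m)_+\to0$. By Doob's maximal inequality, w.h.p. $\mathbb E[W\mid\mathcal H_i]\le3\epsilon m$ for all $i$.

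If $x_i\in F_i$, then $H'(x_i)$ has its prior law given $\mathcal G_{i-1}$. Hence

$$\mu_i\ge\rho G(x_i)-3\tau\epsilon m,\qquad\sigma_i^2\ge\tau^2(1-\epsilon^2).$$

For $i\ge2$ and large $L$, the safety rule then forces

$$G(x_i)\le-(1-5\epsilon)(\tau/\rho)\,m .\tag{7}$$

Suppose level $v$ is safely reached at $x_n$. As before, w.h.p. there is $x_i\in F_i$ within $L^\epsilon$ of $x_n$. The case $i=1$ is excluded for small $\epsilon$, because (4) gives $f_1\ge-2\sqrt\epsilon\,m$ within $L^\epsilon$ of $x_1$ w.h.p.

If $\rho^2<1/2$, then $\tau/\rho>1$ and (7) contradicts (4) for small $\epsilon$. Otherwise put $\alpha_{\mathrm u}=\arccos(\tau/\rho)$. The bound on $\rho^2$ is equivalent to $\alpha_{\mathrm u}<\theta$, and $V_{\mathrm u}=\cos(\theta-\alpha_{\mathrm u})$. Choose $\alpha\in(\alpha_{\mathrm u},\theta)$ with $\cos(\theta-\alpha)<v$. For small $\epsilon$, (7) gives $G(x_i)\le-m\cos\alpha$, contradicting Lemma 8. ∎

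The table lists the resulting fractions of the optimal value for one simulator and a fixed $T<T_c$.

| $\rho^2$ | 0.10 | 0.25 | 0.40 | 0.52 |
|---|---|---|---|---|
| Uniform error bounds (at most) | 0 | 0 | 0 | 0.89 |
| Simulator's optimum alone ($\rho$) | 0.32 | 0.50 | 0.63 | 0.72 |
| Algorithm 1 (optimal) | 0.60 | 0.87 | 0.98 | 1 |

## 6. Conclusion and Outlook

Simulators make safe global optimization possible for every kernel once they explain more than half of the variance of the real system. Below that point, the best kernel-independent guarantee is the fraction $2\rho\sqrt{1-\rho^2}$ of the optimum. For fragmented Matérn fields, (3) is the exact leading-order value under every polynomial budget. It is attained without knowledge of the kernel or the correlations.

The results have limits. The constants in Theorem 3 are not optimized, and its guarantee is informative only for large $M$. The tasks share one kernel and have known scale, and the simulators are evaluated on a full grid. Some restriction on the kernel is unavoidable in Theorem 9, since exact values near one point determine an analytic path everywhere. Natural next questions are the behavior near $\rho^2=1/2$, limited simulation budgets, and tasks with different kernels.

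## Appendix A. Proof of Lemma 2

The coordinates of $\boldsymbol\xi=\Sigma^{-1/2}\boldsymbol f$ are independent GPs with kernel $k$. For unit vectors $\boldsymbol n\in\mathbb R^u$, put

$$Y(x,\boldsymbol n)=\boldsymbol n^T\boldsymbol\xi(x),\qquad Y'(x,\boldsymbol n)=\xi_1(x)+\boldsymbol n^T\boldsymbol\zeta,$$

where $\boldsymbol\zeta$ is an independent standard normal vector. Since $(1-k(x,x'))(1-\boldsymbol n^T\boldsymbol n')\ge0$,

$$2-2k(x,x')\,\boldsymbol n^T\boldsymbol n'\le(2-2k(x,x'))+(2-2\boldsymbol n^T\boldsymbol n').$$

The two sides are the mean squared increments of $Y$ and $Y'$. Comparison gives $\mathbb E\max Y\le M+\mathbb E|\boldsymbol\zeta|\le M+\sqrt u$. As $\max Y=\max_x\|\boldsymbol f(x)\|_\Sigma$ and $Y$ has unit variance, concentration finishes the proof. ∎

## Appendix B. Proof of Lemma 6

Write $\sqrt S=\hat q$. The function $q$ is a multiple of the Bessel kernel of order $\nu+d/2$. It is integrable and smooth away from the origin, and it decays exponentially together with each of its derivatives (Aronszajn and Smith, 1961).

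Let $\chi$ be smooth and even, equal to one for $|x|\le1/4$ and zero for $|x|\ge1/2$. Put $q_R=q\,\chi(\cdot/R)$. For an integer $j\ge(\nu+d/2)/2$,

$$(1+|\omega|^2)^j\,|\hat q(\omega)-\hat q_R(\omega)|\le\|(1-\nabla^2)^j(q-q_R)\|_{L^1}\le C'e^{-c_1R}.$$

Hence $|\hat q_R/\hat q-1|\le\epsilon_R:=C''e^{-c_1R}$. The density $S'=\hat q_R^2/(1+\epsilon_R)^2$ satisfies $0\le S-S'\le4\epsilon_RS$. Take independent fields $Y'$ and $Y''$ with spectral densities $S'$ and $S-S'$. The covariance of $Y'$ is proportional to $q_R*q_R$, which vanishes for $|x|\ge R$. Both fields have continuous versions, because their mean squared increments are dominated by those of the Matérn field. ∎

## Appendix C. Proof of Lemma 7

**Step 1: chains with small steps are short.** We show that there are a constant $w\in(0,1]$ and $\ell=(\ln L)^{O(1)}$, with $\ell\to\infty$, for which the following holds w.h.p. Every $w$-chain in $\mathcal X\cap\{f_1\le T_0\}$ stays within $\ell$ of its first point.

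Let $B(z,r)$ denote the closed ball. Let $A(z,r,T)$ be the event that a $w$-chain in $\{f_1\le T\}\cap B(z,3r)$ joins $B(z,r)$ to $\{|x-z|\ge2r\}$. Let $p(r,T)$ be its probability.

A chain realizing $A(0,10r,T)$ passes within distance one of the spheres of radii $11r$ and $19r$. For $r\ge2$, the unit neighborhood of each sphere is covered by $N_d$ balls of radius $r$ centered on it, where $N_d$ depends only on $d$. The chain has diameter at least $10r$. Therefore $A(z,r,T)$ and $A(z',r,T)$ both occur for one of $N_d^2$ pairs with $|z-z'|\ge8r$.

Decompose $f_1=Y'+Y''$ by Lemma 6 with $R=r$. For large $r$, comparison and concentration give $|Y''|\le1/r$ on $B(0,30r)$ outside an event of probability $e^{-r}$. The restrictions of $Y'$ to $B(z,3r)$ and $B(z',3r)$ are independent. Passing from $f_1$ to $Y'$ and back gives

$$p(10r,T)\le N_d^2\big(p(r,T+2/r)+e^{-r}\big)^2+e^{-r}.$$

Fix $T^{(0)}\in(T_0,T_c)$ and set

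$$r_n=10^nr_0,\qquad T^{(n+1)}=T^{(n)}-2/r_n,\qquad P_n=4N_d^2\big(p(r_n,T^{(n)})+e^{-r_n}\big).$$

Then $P_{n+1}\le P_n^2/4+8N_d^2e^{-r_n}$. By the definition of $T_c$, we can choose a large $r_0$ such that

- $T^{(n)}\ge T_0$ and $16N_d^2e^{-r_n}\le2^{-2^{n+1}}$ for all $n$;
- $4N_d^2\big(\pi(r_0,T^{(0)})+e^{-r_0}\big)<1/2$.

If two closed subsets of a compact metric space are joined by $w$-chains for every $w>0$, then some connected subset meets both. Hence $\lim_{w\downarrow0}p(r_0,T^{(0)})\le\pi(r_0,T^{(0)})$, and we can fix $w$ with $P_0\le1/2$. Induction gives $P_n\le2^{-2^n}$.

Take the least $n$ with $2^n\ge\ln^2L$, and put $\ell=3r_n$. A chain that leaves the $\ell$-neighborhood of its first point causes $A(z,r_n,T_0)$ at a nearest integer point $z$. A union bound over $O(L^d)$ such points proves the claim.

The same recursion shows that $T_c>-\infty$. For $w=1$ and a large fixed $r_0$, we have $P_0\le1/2$ once $T^{(0)}$ is negative enough. Then $\pi(r_n,T^{(0)}-1)\le P_n\to0$.

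**Step 2: few jumps land at shallow values.** Call evaluation $i$ a *jump* if $|x_i-x_j|>w$ for all $j<i$. The first evaluation is a jump, and there are $O(L^d)$ jumps in total. Given $\boldsymbol g$, the seed and the earlier exact values, $f_1(x_i)$ is normal with some mean $\mu_i$ and standard deviation $\sigma_i\le1$.

Take a smooth $\psi$ supported in $B(0,w)$ with $\psi(0)=1$. It has finite norm $\|\psi\|_k$ in the reproducing kernel Hilbert space, since $\int|\hat\psi|^2/S<\infty$. At a jump, the inner product of $k(\cdot,x_i)-\sum_{j<i}a_jk(\cdot,x_j)$ with $\psi(\cdot-x_i)$ equals one for all coefficients $a_j$. By Cauchy–Schwarz,

$$\sigma_i\ge\sigma_0:=\tau/\|\psi\|_k>0 .$$

Fix $\eta\in(0,1)$ with $20d\eta/\sigma_0^2\le\epsilon/3$. Call a jump *shallow* if $f_1(x_i)>-\eta m$. If $\mu_i<-3m$, this has conditional probability at most $e^{-2m^2}=L^{-4d}$.

Now let $\mu_i\ge-3m$, and let $L$ be so large that $|T_0|\le\eta m$. The standard normal tail $\bar\Phi$ satisfies $-(\ln\bar\Phi)'(z)\le1+\max\{z,0\}$. After standardization, the levels $-\eta m$ and $T_0$ are both at most $4m/\sigma_0$, and they differ by at most $2\eta m/\sigma_0$. Thus

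$$\mathbb P(f_1(x_i)>-\eta m\mid\text{past})\le e^{10\eta m^2/\sigma_0^2}\,\mathbb P(f_1(x_i)>T_0\mid\text{past})\le L^{\epsilon/3}\,\mathbb P(f_1(x_i)>T_0\mid\text{past}).$$

Let $J$ be the set of inputs of those shallow jumps that are not preceded by a value above $T_0$. The first value above $T_0$ occurs at most once, so summing over $i$ gives $\mathbb E|J|\le L^{\epsilon/3}+o(1)$. Hence $|J|\le L^{\epsilon/2}$ w.h.p.

**Step 3: deep values are sparse.** Let $D=\{x\in\mathcal X:f_1(x)\le-\eta m\}$, and fix an integer $K>2/\eta^2$. Suppose that a $3\ell$-chain in $D$ gets farther than $4K\ell$ from its first point. For each $j=0,\dots,K-1$, it then contains a point whose distance from the first point lies in $[4j\ell,4j\ell+3\ell]$. These $K$ points are at mutual distances at least $\ell$.

The average of $f_1$ over such a tuple has variance at most $2/K$ for large $L$. All such tuples are covered by $L^{d+o(1)}$ products of unit cubes. By (4), the probability that one of the averages is at most $-\eta m$ is bounded by $L^{d-d\eta^2K/2+o(1)}\to0$. So w.h.p. no such chain exists.

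**Step 4: conclusion.** Assume the events of Steps 1–3, and let $f_1(x_i)\le T_0$ for all $i\le n$. Each $x_i$ is joined to a jump by a $w$-chain of inputs with indices at most $i$. By Step 1, it lies within $\ell$ of $J\cup D$.

For large $L$ we have $R\le\ell$. An $R$-chain in $\{x_1,\dots,x_n\}$ therefore yields a $3\ell$-chain in $J\cup D$, whose endpoints are within $\ell$ of the original ones. Delete loops, so that each point of $J$ is used at most once. What remains consists of at most $|J|+1$ stretches in $D$ and at most $2|J|$ further steps. By Steps 2 and 3, the original endpoints are at distance at most

$$(|J|+1)(4K+6)\ell+2\ell\le L^\epsilon$$

for large $L$. ∎

## Appendix D. Proof of Lemma 8

Consider the process

$$Y(x,x')=\frac{f_1(x)\sin\alpha+G(x')\sin(\theta-\alpha)}{\sin\theta}.$$

Its coefficients are positive, and $\operatorname{cov}(f_1(x),G(x'))=\rho\,k(x,x')\le\cos\theta$. The identity

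$$\sin^2\alpha+\sin^2(\theta-\alpha)+2\sin\alpha\sin(\theta-\alpha)\cos\theta=\sin^2\theta$$

shows that $Y$ has variance at most one. At a pair as in the lemma, $Y\le-\lambda m$, where

$$\lambda=\frac{v\sin\alpha+\cos\alpha\sin(\theta-\alpha)}{\sin\theta}>1 .$$

The pairs with $|x-x'|\le L^\epsilon$ are covered by $O(L^{d(1+\epsilon)})$ products of unit cubes. By (4), such a pair exists with probability at most $L^{d(1+\epsilon-\lambda^2)+o(1)}$. This tends to zero when $\epsilon<\lambda^2-1$. ∎
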